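\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{{\bf Proof:}}{\hfill\rule{1.5mm}{3mm}\vspace{0.1in}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The price of locality in online routing and\\
  online prediction of graph labeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fakcharoenphol and Kijsirikul predict the labels of an $n$-vertex
graph with $O(\log n)$ mistakes per cut edge, by routing each query to
an earlier one with low congestion and copying the label found there.
That label may come from far away.  We ask what is possible in an
unweighted graph if a route may be only $s$ times as long as the
distance to the nearest earlier query, or if a predictor may use only
the labels within that range.  We determine the worst-case answer to
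both questions, up to constant factors, for every $s\geq 1$.  For
fixed $s$, the optimal congestion and the optimal number of mistakes
for a single cut edge are $\Theta(n)$ if $s<2$, $\Theta(\sqrt n)$ if
$s=2$, and $\Theta(\log^2 n)$ if $s>2$.  The bound $O(\log n)$ is
attainable only when $s=n^{\Omega(1)}$.

The lower bounds hold on trees, for randomized predictors, and for
offline splittable routing.  For fixed $s>2$, the bound
$\Omega(\log^2 n)$ also holds for uniformly random queries, and it
holds per cut edge on graphs with polynomially small effective
resistance.  The upper bounds come from a deterministic
polynomial-time routing algorithm for general graphs.
\end{abstract}

\section{Introduction}

We study online label prediction on a known, connected, unweighted
graph $G=(V,E)$ with $n$ vertices.  A labeling
$\ell:V\rightarrow\{-1,+1\}$ is hidden from the predictor.  Vertices
$v_1,v_2,\ldots$ are queried one at a time, and the predictor guesses
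$\ell(v_i)$ just before this label is revealed.  We count the wrong
guesses after the first query, and compare their number with the size
of $cut(\ell)$, the set of edges whose endpoints have different
labels.

The simplest predictors look only near the query, and they can fail
badly.  Herbster and Pontil~\cite{HP} showed this for the nearest
neighbor rule, and Fakcharoenphol and Kijsirikul~\cite{FK} showed it
for the rule of Pelckmans and Suykens~\cite{PS}, which consults
adjacent vertices.  The algorithms with logarithmic
guarantees~\cite{FK,HLP,CGVZ} work on a spanning tree or a linear
ordering of the whole graph, and may copy a distant label when a close
one is available.  We discuss these results in
Section~\ref{sect:comparison}.

This work starts from the routing problem used in~\cite{FK}.  Each
query $v_i$ with $i\geq2$ must be joined, on arrival, to some earlier
query by a path, called its {\em route}.  The {\em congestion} is the
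largest number of routes through one edge.  Congestion $O(\log n)$ is
always achievable~\cite{AA,CF}, and it yields a predictor with $O(\log
n)\cdot|cut(\ell)|$ mistakes~\cite{FK}.  We ask whether these two
results can be strengthened so that the routes are short and the
predictor is local.

Let $d$ be the distance in $G$, and define the {\em radius} of the
query $v_i$ as $r_i=\min_{j<i}d(v_i,v_j)$.  Fix a real number
$s\geq1$.
\begin{itemize}
\item A routing has {\em stretch $s$} if the route of every $v_i$ has
  at most $sr_i$ edges.
\item An earlier query $v_j$ is {\em visible} from $v_i$ if
  $d(v_i,v_j)\leq sr_i$.  A predictor is {\em $s$-local} if its guess
  for $v_i$ is a function of $G$, the sequence $v_1,\ldots,v_i$, its
  random bits, and the labels of the queries visible from $v_i$.
\end{itemize}
Only access to labels is restricted.  An $s$-local predictor may, for
example, copy an $s$-approximate nearest neighbor, take a weighted
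vote among the visible queries, or run any learning algorithm on them.

Logarithms are to base 2.  For $N\geq2$, let
\[
F(N,s)=
\begin{cases}
\max\{2-s,0\}\cdot N+\sqrt N & \text{if } 1\leq s\leq 2+N^{-1/2},\\[4pt]
\dfrac{\log^2\bigl(2(s-2)^2N\bigr)}{s-2} & \text{if } 2+N^{-1/2}<s\leq3,\\[10pt]
\log N+\dfrac{\log^2N}{\log s} & \text{if } s>3.
\end{cases}
\]
We prove that, in the worst case over $n$-vertex graphs, the optimal
congestion with stretch $s$ is $\Theta(F(n,s))$, and the optimal
mistake bound of an $s$-local predictor on labelings with
$|cut(\ell)|\leq k$, where $1\leq k\leq n/2$, is
\[
\Theta\bigl(k\cdot F(n/k,s)\bigr).
\]
The hidden constants are absolute.  Thus the bounds of~\cite{FK}
cannot be kept at any stretch $n^{o(1)}$.  On the other hand, looking
$2.01$ times as far as the nearest neighbor loses only one logarithmic
factor, while looking twice as far loses a polynomial factor.

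Section~\ref{sect:reduction} recalls the reduction of~\cite{FK}.
Section~\ref{sect:lower} proves the lower bounds.  It also shows that
the bound $\Omega(\log^2n/\log s)$, for $s\geq3$, persists under
random queries and, for $s\leq n^{1/9}$, on graphs of very low
effective resistance.  Section~\ref{sect:routing} gives the matching
routing algorithm, and Section~\ref{sect:mistake-bound} combines the
results.

\section{Reduction to routing with bounded stretch}
\label{sect:reduction}

Given a routing algorithm $A$ that ignores the labels, the predictor
$P_A$ of~\cite{FK} answers each query with the label at the other end
of its route.  The next statement is Theorem~1 of~\cite{FK}, with the
stretch recorded.

\begin{theorem}
\label{thm:reduction}
If $A$ has stretch $s$, then $P_A$ is $s$-local.  Its number of
mistakes is at most the number of routes that contain an edge of
$cut(\ell)$.
\end{theorem}
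\begin{proof}
A route of length at most $sr_i$ ends at a visible query.  A route
that avoids $cut(\ell)$ has the same label at both ends.
\end{proof}

We also use the reduction in the other direction.  Fix a query
sequence, and suppose that each $v_i$ can split one unit of flow among
routes of length at most $sr_i$, with total flow at most $\alpha$ on
every edge.  The flows may be chosen offline.  Sampling a route from
each flow gives an $s$-local predictor, tailored to this sequence,
with at most $\alpha\cdot|cut(\ell)|$ expected mistakes.  So a lower
bound for all $s$-local predictors on one fixed sequence is also a
lower bound for offline splittable routing.

\section{Lower bounds}
\label{sect:lower}

The idea is to make the predictor repeat the same binary search many
times.  Each repetition takes place at a smaller distance scale, from
which the earlier answers are not visible.

Consider a tree that contains a path $p_0,p_1,\ldots,p_L$, called the
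{\em spine}.  The {\em position} of a vertex is the index of the spine
vertex closest to it.  For $\theta\in\{1,\ldots,L\}$, let
$\ell_\theta$ give label $+1$ to the vertices of position less than
$\theta$, and label $-1$ to the others.  The only cut edge of
$\ell_\theta$ is $p_{\theta-1}p_\theta$.

\begin{lemma}
\label{lem:isolated}
Fix a query sequence and a positive integer $g$.  Suppose that $v_i$
has position $x$ with $g\leq x\leq L-g$, and that every query visible
from $v_i$ has a position $x'$ with $|x'-x|\geq g$.  If $\theta$ is
uniformly random, every $s$-local predictor errs on $v_i$ with
probability at least $g/L$.
\end{lemma}
\begin{proof}
The $2g$ thresholds $x-g+1,\ldots,x+g$ give the same labels to the
visible queries.  For fixed random bits, they therefore lead to the
same guess.  Exactly $g$ of them give $v_i$ the label $+1$, so the
guess is wrong for at least $g$ thresholds.
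\end{proof}

Let $L=2^h$ with $h\geq1$, and let $a_1\leq\cdots\leq a_m$ be positive
integers.  The {\em comb} with these parameters consists of the spine
and, for each $1\leq j\leq m$ and $1\leq x\leq L-1$, a separate path
of length $a_j$ from $p_x$ to a new tip $t_{j,x}$.  It has
$L+1+(L-1)\sum_ja_j\leq 2L\sum_ja_j$ vertices.

The query sequence for the comb starts with $p_0$ and continues in
phases $j=m,m-1,\ldots,1$.  Phase $j$ queries $t_{j,x}$ for $x=L/2$,
then for the odd multiples of $L/4$, then for the odd multiples of
$L/8$, and so on, ending with the odd $x$.

\begin{lemma}
\label{lem:comb}
Suppose that
\begin{equation}
\label{eq:growth}
a_{j+1}\geq(s-1)a_j+sL\qquad\text{for } 1\leq j<m.
\end{equation}
For uniformly random $\theta$, every $s$-local predictor makes at
least $mh/2$ expected mistakes on this sequence.
\end{lemma}
\begin{proof}
Since $p_0$ has been queried, the radius of $t_{j,x}$ is less than
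$a_j+L$.  A tip from an earlier phase is at distance at least
$a_j+a_{j+1}\geq s(a_j+L)$, so it is not visible.

Let $x$ be an odd multiple of $g$, where $g$ is a power of two.  The
vertex $p_0$ and the tips already queried in phase $j$ have positions
that are multiples of $g$ other than $x$.  By
Lemma~\ref{lem:isolated}, the predictor errs on $t_{j,x}$ with
probability at least $g/L$.  There are $L/(2g)$ such $x$.  Hence each
of the $h$ values of $g$ contributes at least $1/2$ in each of the $m$
phases.
\end{proof}

\begin{theorem}
\label{thm:lower}
For all $s\geq1$ and integers $n,k$ with $1\leq k\leq n/2$, there are
an $n$-vertex tree and a query sequence on which every randomized
$s$-local predictor makes $\Omega(kF(n/k,s))$ expected mistakes for
some labeling with at most $k$ cut edges.
\end{theorem}
\begin{proof}
Let $N=n/k$.  Giving random labels to $k$ leaves of a star forces
$k/2$ expected mistakes.  So we may assume that any quantity we need
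to match exceeds a large constant, and in particular that $N\geq256$.

Suppose that a comb satisfies~(\ref{eq:growth}) and
\begin{equation}
\label{eq:size}
2L\sum_ja_j\leq N.
\end{equation}
Take $k$ copies of it, identify their vertices $p_0$, and attach
leaves to $p_0$ until there are $n$ vertices.  Query $p_0$, run the
phases in every copy, and give the copies independent uniform
thresholds.  The cut has $k$ edges.  Once the other thresholds are
fixed, the proof of Lemma~\ref{lem:comb} applies to any one copy.  The
expected number of mistakes is thus at least $kmh/2$, and some choice
of thresholds attains this.  It remains to choose the parameters.  Let
$\eps=\max\{s-2,0\}$, and read $1/0$ as $\infty$.

\smallskip\noindent(a) {\em If $s<2$, we can have
  $mh=\Omega((2-s)N)$.}  Take $L=2$, all $a_j$ equal to $\lceil
4/(2-s)\rceil$, and $m=\lfloor(2-s)N/20\rfloor$.  Then
$(2-s)a_j\geq4>sL$, which gives~(\ref{eq:growth}).  Also
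$a_j\leq5/(2-s)$, which gives~(\ref{eq:size}).

\smallskip\noindent(b) {\em If $s\leq3$, we can have
  $mh=\Omega(\min\{\sqrt N,1/\eps\})$.}  Take $L=2$, $a_j=7j$, and
$m=\lfloor\min\{\sqrt N,1/\eps\}/7\rfloor$.  Then $\eps a_j\leq1$ and
$sL\leq6$, which gives~(\ref{eq:growth}).  Also $2L\sum_ja_j\leq
28m^2\leq N$.

\smallskip\noindent(c) {\em If $2<s\leq3$ and $M=\eps^2N\geq24^4$, we
  can have $mh=\Omega(\eps^{-1}\log^2M)$.}  Let $L$ be the largest
power of two not exceeding $M^{1/4}$.  Take $m=\lfloor(\ln
M)/(8\eps)\rfloor\geq1$ and $a_j=\lceil b_j\rceil$, where
$b_j=(4L/\eps)(1+2\eps)^j$.  Since $\eps b_j\geq4L$ and $L\geq2$,
\[
a_{j+1}\geq(1+\eps)b_j+4L\geq(1+\eps)a_j-2+4L\geq(s-1)a_j+sL.
\]
Since $a_j\leq2b_j$, summing the geometric series gives
\[
2L\sum_ja_j\leq\frac{24L^2e^{2\eps m}}{\eps^2}
\leq\frac{24M^{3/4}}{\eps^2}\leq N.
\]

\smallskip\noindent(d) {\em If $s\geq3$, we can have $mh=\Omega(\log
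  N+\log^2N/\log s)$.}  Let $L$ be the largest power of two not
exceeding $N^{1/4}/2$.  Take $\lambda=\lceil2s\rceil$,
$a_j=L\lambda^{j-1}$, and $m=1+\lfloor\log N/(2\log\lambda)\rfloor$.
Then~(\ref{eq:growth}) holds because $a_j\geq L$, and
$2L\sum_ja_j\leq4L^2\lambda^{m-1}\leq N$.

\smallskip
Cases (a) and (b) cover the first range in the definition of $F$.  The
second range is covered by (b) if $\eps^2N<24^4$, and by (c)
otherwise.  Case (d) covers the third.
\end{proof}

\subsection{Random queries}

The extra logarithm does not depend on an adversarial order.  We can
make the larger scales arrive earlier by making them more likely.

\begin{theorem}
\label{thm:random}
For all sufficiently large $n$ and all $s\geq3$, there is an
$n$-vertex tree with the following property.  If $n$ queries are drawn
independently and uniformly from its vertices, every $s$-local
predictor makes $\Omega(\log^2n/\log s)$ expected mistakes for some
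labeling with one cut edge.
\end{theorem}
\begin{proof}
Let $L$ be the largest power of two not exceeding $n^{0.1}$.  Take the
comb with $a_j=L\lambda^{j-1}$, where $\lambda=\lceil4s\rceil$ and
$m=1+\lfloor\log n/(10\log\lambda)\rfloor$.  It has $O(n^{0.3})$
vertices.  Attach $2^jW$ new leaves, said to be of {\em type $j$}, to
each tip $t_{j,x}$, where $W$ is the largest integer that keeps the
number of vertices at most $n$.  Fewer than $L2^{m+1}=O(n^{0.2})$
vertices are still missing, and we attach them to $p_0$.  These and
the comb vertices have type 0.  Let $\theta$ be uniform and
independent of the queries.

A query has type 0 with probability $O(n^{-0.7})$, and type 1 with
probability $\Omega(2^{-m})=\Omega(n^{-0.1})$.  So, with probability
$1-o(1)$, the first $\lfloor\sqrt n\rfloor$ queries include none of
type 0 and at least $L$ of type 1.  Call this event $B$.

Fix $1\leq j\leq m$ and $2\leq i\leq L/8$.  Extend the random sequence
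indefinitely, and let $v$ be the $i$-th query whose type is in
$\{1,\ldots,j\}$.  It has type $j$ with probability
$2^j/(2^{j+1}-2)>1/2$.  Hence, with probability at least $1/4$, it has
type $j$ and $B$ holds.  Condition on any sequence of types for which
this happens.  Then $v$ is among the first $\lfloor\sqrt n\rfloor$
queries, and the positions of these queries are independent and
uniform in $\{1,\ldots,L-1\}$.

Since $i\geq2$, the radius of $v$ is at most $2(a_j+1)+L\leq4a_j$.
Leaves of type greater than $j$ are at distance more than $\lambda
a_j\geq4sa_j$.  So only the $i-1$ earlier queries of type at most $j$
can be visible.  Let $g=\lfloor L/(8i)\rfloor\geq L/(16i)$.  At most
$2gi\leq L/4$ of the $L-1$ possible positions are at distance less
than $g$ from $0$, from $L$, or from the position of one of those
queries.  Thus Lemma~\ref{lem:isolated} applies with probability at
least $1/2$, and gives an error probability of at least $1/(16i)$.

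A query of type $j$ is counted for at most one pair $(j,i)$.  The
expected number of mistakes is therefore at least
\[
m\sum_{i=2}^{L/8}\frac14\cdot\frac12\cdot\frac1{16i}
=\Omega(m\log L)=\Omega(\log^2n/\log s),
\]
and some $\theta$ attains this.
\end{proof}

\subsection{Graphs with low effective resistance}

Let $R_G$ be the largest effective resistance between two vertices of
$G$.  Recall that the effective resistance between $u$ and $v$ is the
least energy $\sum_ef(e)^2$ of a unit flow $f$ from $u$ to $v$.  It is
suggested in~\cite{FK} that low resistance provides many short
disjoint paths, and that these should lower the congestion.  If
``short'' is measured by stretch, even polynomially small resistance
does not improve the worst case.

\begin{theorem}
\label{thm:resistance}
Let $N\geq256$ be an integer and let $3\leq s\leq N$.  There are a
graph $G$ with $n=N^9$ vertices and $R_G=O(1/N)$, and a query sequence,
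on which every $s$-local predictor makes $\Omega(k\log^2n/\log s)$
expected mistakes for some labeling with $k=N^2$ cut edges.  Hence
every routing of this sequence with stretch $s$, even an offline
splittable one, has congestion $\Omega(\log^2n/\log s)$.
\end{theorem}
\begin{proof}
Let $T$ be the comb of case (d) above, with leaves added at $p_0$ so
that it has $N$ vertices.  Let $H$ consist of $D=N^4$ layers of $D$
vertices each, with all edges between consecutive layers.  Choose one
vertex, called a {\em port}, in each of the layers
$N^2,2N^2,\ldots,N^4$.  There are $k$ ports, at pairwise distance at
least $N^2$.  The graph $G$ has vertex set $V(T)\times V(H)$.  It
contains a copy of $H$ on $\{x\}\times V(H)$ for every $x\in V(T)$, and
a copy of $T$ on $V(T)\times\{y\}$ for every port $y$.

To send a unit flow between two vertices of $H$, spread it evenly over
a layer adjacent to the source, move it evenly from layer to layer,
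and collect it at the sink.  Each of the three stages has energy at
most $1/D$, and the energy of a sum of three flows is at most three
times the sum of their energies.  So $R_H\leq9/D$.  In $G$, spread the
flow evenly over the ports of the source's copy of $H$, move it along
the $k$ copies of $T$, and collect it in the sink's copy of $H$.  By
convexity the first and last stages have energy at most $R_H$, and the
middle stage has energy at most $N/k$.  Thus $R_G=O(1/N)$.

Choose one uniform $\theta$ and label $(x,y)$ by $\ell_\theta(x)$.
The cut has $k$ edges.  Run the query sequence of the comb in each
copy of $T$ in turn.  Every path from $(x,y)$ to $(x',y')$ has length
at least $d_T(x,x')+d_H(y,y')$.  So distances inside a copy of $T$ are
unchanged, and different copies are at distance at least $N^2$.  A
queried tip has radius less than $N$, and therefore sees exactly what
it sees in $T$.  By Lemma~\ref{lem:comb}, each copy contributes
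$\Omega(\log^2N/\log s)$ expected mistakes.  The claim about routing
follows from Section~\ref{sect:reduction}.
\end{proof}

On these graphs the perceptron of~\cite{HP}, which is not local, makes
only $O(kR_G+1)=O(\sqrt k)$ mistakes.

\section{Routing with bounded stretch}
\label{sect:routing}

We now show that no graph is worse than the combs, up to a constant
factor.  A repeated query gets the empty route, so we assume that all
radii are positive.  We need two elementary facts.  The first is the
packing argument familiar from online Steiner trees~\cite{AlA}.

\begin{lemma}
\label{lem:packing}
For every $\Delta>0$, at most $2n/\Delta$ queries have radius greater
than $\Delta$.
\end{lemma}
\begin{proof}
These queries are at pairwise distance greater than $\Delta$, so the
balls of radius $\lfloor\Delta/2\rfloor$ around them are disjoint.
Each ball contains the first $\lfloor\Delta/2\rfloor+1>\Delta/2$
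vertices of a shortest path to an earlier query.
\end{proof}

The second is the halving argument for nearest neighbors on a path
(see~\cite{HLP}).  Suppose that points arrive at the vertices of a
path, with repetitions allowed.  The {\em line rule} connects each
point after the first to a closest earlier point, and breaks ties in
favor of the most recent one.

\begin{lemma}
\label{lem:line}
On a path with at most $w$ vertices, the line rule uses each edge at
most $1+\log w$ times, and chooses each point at most $3+2\log w$
times.
\end{lemma}
\begin{proof}
After the first use of an edge $e$, there are points on both sides of
it.  Consider the two that are closest to $e$, one on each side, and
let $g$ be their distance, so $1\leq g<w$.  A new point whose
connection uses $e$ lies strictly between them, and is at least as
close to the one across $e$ as to the other.  So each further use at
least halves $g$.  This proves the first claim.

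A point is chosen at most once by another point at the same vertex,
because it is then no longer the most recent one there.  Every other
connection to it uses one of at most two edges.
\end{proof}

\subsection{The algorithm}

A query $v$ of radius $r$ first fixes a shortest path
$x_0=v,x_1,\ldots,x_r$ to an earlier query.  A coloring rule,
specified later, gives a color to each of $x_0,\ldots,x_{r-1}$.
Different queries may give different colors to the same vertex.  Each
color $c$ has a {\em width} $w(c)\geq1$, and the rule has two
properties.
\begin{itemize}
\item[(P1)] Along the path of one query, the vertices of color $c$ are
  consecutive, and there are at most $w(c)$ of them.
\item[(P2)] Whenever the color changes along this path, the width
  drops by a factor of at least two.
\end{itemize}
For each color, the algorithm maintains a family of vertex-disjoint
paths, called {\em segments}.  It processes $v$ as follows.
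\begin{enumerate}
\item Let $z$ be the first index such that $z=r$, or $x_z$ already
  lies on a segment of the color that $v$ gives to $x_z$.  The path
  $x_0,\ldots,x_z$ is the {\em stem} of $v$.
\item Split $x_0,\ldots,x_{z-1}$ by color into new segments, {\em
  owned} by $v$.  By the choice of $z$, segments of the same color
  remain disjoint.
\item If $z=r$, the route of $v$ is its stem.  Otherwise $v$ {\em
  joins} the segment $\Sigma$ found in step 1, at the point $x_z$, and
  there are two cases.
  \begin{enumerate}
  \item If $v$ is the first to join $\Sigma$, its route follows its
    own stem to $x_z$, and then follows the stem of the owner of
    $\Sigma$ backward to that owner.
  \item Otherwise, apply the line rule to the points at which queries
    have joined $\Sigma$.  This selects an earlier query $u$.  The
    route follows the stem of $v$, then $\Sigma$ to the point where
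    $u$ joined, and then the stem of $u$ backward to $u$.
  \end{enumerate}
\end{enumerate}
Each route is a walk to an earlier query.  We bound the length and
congestion of these walks, since shortening a walk to a path increases
neither.

We charge every edge traversal to a segment.  A traversal of
$x_ix_{i+1}$ as part of the stem of a query $u$, in either direction,
is charged to the segment owned by $u$ that contains $x_i$.  A
traversal in the middle part of step 3(b) is charged to $\Sigma$.  In
both cases the segment contains an endpoint of the edge.

\begin{lemma}
\label{lem:color}
For every edge $e$ and color $c$, at most $12+8\log w(c)$ traversals
of $e$ are charged to segments of color $c$.
\end{lemma}
\begin{proof}
At most two segments of color $c$ contain an endpoint of $e$.  Let
$\Sigma$ be one of them, let $u$ be its owner, and let $w=w(c)$.  The
traversals of $e$ charged to $\Sigma$ are of four kinds.
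\begin{itemize}
\item The route of $u$ contributes at most one.
\item The line rule on $\Sigma$ contributes at most $1+\log w$, by
  (P1) and Lemma~\ref{lem:line}.
\item Step 3(a) contributes at most one for each segment of $u$ that
  equals $\Sigma$ or comes after it on the stem.  By (P2) there are at
  most $1+\log w$ such segments.
\item Step 3(b) contributes at most one each time $u$ is selected in
  the segment that it joined.  By (P2) the color of that segment has
  width at most $w$.  So this happens at most $3+2\log w$ times.
\end{itemize}
The total for $\Sigma$ is at most $6+4\log w$.
\end{proof}

\subsection{Choosing the colors}

\begin{theorem}
\label{thm:upper}
For all $s\geq1$ and integers $n,k$ with $1\leq k\leq n/2$, there is a
deterministic polynomial-time online routing algorithm with stretch
$s$ that has the following property on every connected $n$-vertex
graph.  For any set of at most $k$ edges, only $O(kF(n/k,s))$ routes
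contain an edge of the set.
\end{theorem}
\begin{proof}
Let $N=n/k$.  For $\Delta\geq1$, let $C(\Delta)$ be the congestion of
the routes that steps 1--3 give to queries of radius at most $\Delta$.
By Lemma~\ref{lem:packing}, the number of routes from steps 1--3 that
meet a given set of $k$ edges is at most
\begin{equation}
\label{eq:count}
k\bigl(C(\Delta)+2N/\Delta\bigr).
\end{equation}
The parameter $\Delta$ appears only in the analysis.

\medskip\noindent{\em Case 1: $s\leq3$.}  Let $\eps=\max\{s-2,0\}$.
Give a query of radius $r$ the {\em budget} $\rho=r+\lfloor\eps
r/2\rfloor$.  For $0\leq i<r$, let $\beta$ be the power of two with
$\beta\leq\rho-i<2\beta$, and give $x_i$ the color
\[
\bigl(\beta,\lfloor\rho/\beta\rfloor\bigr),
\qquad\text{of width }\beta.
\]
Properties (P1) and (P2) hold.  If two queries with budgets $\rho$ and
$\rho'$ use a common color of width $\beta$, then
\begin{equation}
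\label{eq:budgets}
\rho'\leq\rho+\beta-1<2\rho.
\end{equation}

We first bound the stretch.  If $z=r$, the route is a shortest path.
Otherwise, suppose that $v$ joins a segment whose color has width
$\beta$, and is routed to a query $u$ with budget $\rho'$.  The stem
of $v$ has length at most $\rho-\beta$.  The part along the segment
has length at most $\beta-1$.  The route enters the stem of $u$ at a
vertex to which $u$ gave the same color, so the last part has length
at most $\rho'-\beta$.  By~(\ref{eq:budgets}), the total is at most
\[
(\rho-\beta)+(\beta-1)+(\rho'-\beta)\leq2\rho-2.
\]
If $s\geq2$, this is at most $sr$.  If $s<2$, it equals $2r-2$, which
is at most $sr$ provided that $r\leq2/(2-s)$.  So, when $s<2$, we let
queries of larger radius skip steps 1--3 and use a shortest path.  By
Lemma~\ref{lem:packing} there are at most $(2-s)n=k(2-s)N$ of them,
and we add this number to~(\ref{eq:count}).

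We next bound $C(\Delta)$.  A query $v$ of radius at most $\Delta$ has
budget at most $3\Delta/2$.  Its route is charged only to segments
owned by $v$ or by queries that share a color with $v$.
By~(\ref{eq:budgets}), all these owners have budget less than
$3\Delta$.  So each color $(\beta,q)$ that is charged satisfies $1\leq
q\leq3\Delta/\beta$.  Moreover, if a query of radius $r$ and budget
$\rho$ uses the color $(\beta,q)$, then
\[
2\beta>\rho-r+1>\eps r/2\qquad\text{and}\qquad\rho\leq3r/2.
\]
When $\eps>0$, this gives $q\leq\rho/\beta<6/\eps$.  Writing
$\beta=2^j$ and applying Lemma~\ref{lem:color}, we get
\[
C(\Delta)\leq\sum_{j\geq0}
\min\Bigl\{\frac{3\Delta}{2^j},\frac6\eps\Bigr\}\,(12+8j).
\]
The first term of the minimum shows that $C(\Delta)=O(\Delta)$.
Taking $\Delta=\sqrt N$ in~(\ref{eq:count}) proves the theorem for
$s\leq2+N^{-1/2}$.

If $\eps\Delta\geq1$, let $J=\lceil\log(\eps\Delta)\rceil$.  The terms
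with $j\leq J$ sum to $O((J+1)^2/\eps)$.  The others sum to
$O(\Delta2^{-J}(J+1))=O((J+1)/\eps)$.  Hence
$C(\Delta)=O(\eps^{-1}\log^2(2\eps\Delta))$.  Taking $\Delta=\eps N$
proves the theorem for $2+N^{-1/2}<s\leq3$.

\medskip\noindent{\em Case 2: $s>3$.}  If $s<5$, use the algorithm for
stretch 3.  Otherwise let $\lambda=\min\{(s-1)/2,N\}\geq2$.  A query
of radius $r$ gives all of $x_0,\ldots,x_{r-1}$ the single color
$c=\lfloor\log_\lambda r\rfloor$, of width $\lambda^{c+1}$.
Properties (P1) and (P2) hold.  Every query of this color has radius
less than $\lambda r$, so the three parts of the route have total
length at most $r+2\lambda r\leq sr$.

A route is charged only to segments of its own color.  The queries of
radius at most $N$ use at most $1+\log_\lambda N$ colors, each of
width at most $\lambda N\leq N^2$.  By Lemma~\ref{lem:color},
\[
C(N)=O\bigl((1+\log_\lambda N)\log N\bigr)
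=O\bigl(\log N+\log^2N/\log s\bigr).
\]
Taking $\Delta=N$ in~(\ref{eq:count}) completes the proof.
\end{proof}

The algorithm depends on $k$ only through the cap on $\lambda$, which
matters only if $s>2n/k+1$.  In particular, for $s\leq5$ one algorithm
attains the bound for all $k$ at once.

\section{Mistake bound}
\label{sect:mistake-bound}

Theorems~\ref{thm:reduction}, \ref{thm:lower} and~\ref{thm:upper},
together with the remark at the end of Section~\ref{sect:reduction},
give our main result.

\begin{theorem}
\label{thm:main}
Let $s\geq1$, and let $n,k$ be integers with $1\leq k\leq n/2$.  The
following hold in the worst case over connected unweighted $n$-vertex
graphs and query sequences.
\begin{enumerate}
\item The optimal congestion of online routing with stretch $s$ is
  $\Theta(F(n,s))$.
\item The optimal mistake bound of an $s$-local predictor, over
  labelings with at most $k$ cut edges, is $\Theta(kF(n/k,s))$.
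\end{enumerate}
Both upper bounds are attained deterministically in polynomial time.
Both lower bounds hold on trees.  The first holds even for offline
splittable routing, and the second even for randomized predictors.
\end{theorem}

As in~\cite{FK}, the upper bound holds for any set of labels, because
the routing never reads them.  The theorem also shows that the
reduction of~\cite{FK} is optimal in the worst case at every stretch.
Combining all the visible labels gains at most a constant factor over
copying a single one, chosen without looking at any label.

\subsection{Comparison to previous bounds}
\label{sect:comparison}

We are not aware of an earlier tradeoff between congestion and this
notion of stretch, or of an earlier lower bound for all $s$-local
predictors.  The closest results are the following.

\begin{itemize}
\item
Awerbuch and Azar~\cite{AA} and Chalermsook and
Fakcharoenphol~\cite{CF} obtain congestion $O(\log n)$ with no bound
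on stretch, and~\cite{FK} derives $O(k\log n)$ mistakes from this.
Herbster, Lever and Pontil~\cite{HLP} obtain $O(k\log(n/k)+k)$
mistakes by running the nearest neighbor rule on a linear ordering of
the vertices.  Theorem~\ref{thm:main} recovers these bounds when
$s\geq n^{\delta}$, respectively $s\geq(n/k)^{\delta}$, for any fixed
$\delta>0$.  It also shows that polynomial stretch is necessary for
them.

\item
Later algorithms are optimal on every tree~\cite{CGV,HPG}, or bound
the mistakes by the cut of a random spanning tree~\cite{CGVZ}.  They
may use all revealed labels.  Our lower bounds hold on trees with one
cut edge, where these algorithms make $O(\log n)$ mistakes.  So their
guarantees cannot be matched by an $s$-local predictor with
$s=n^{o(1)}$.

\item
Herbster and Pontil~\cite{HP} show that the exact nearest neighbor
rule has no mistake bound in terms of the cut size and the diameter
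alone.  Our example for $s<2$, a subdivided star, is in the spirit of
theirs.  The line example in~\cite{FK} forces $\Omega(n)$ mistakes for
the rule of~\cite{PS}.  Each of these results concerns one particular
1-local rule.  Theorem~\ref{thm:main} covers all local rules, and
shows that the polynomial loss disappears for fixed $s$ exactly when
$s>2$.

\item
Pasteris, Hicks and Mavroudis~\cite[Theorem~3.6]{PHM} bound the number
of label changes along links to approximate nearest neighbors by a
covering number at the scale of the margin between the classes.  Their
bound holds for any choice of approximate neighbor.  In terms of cut
size, the choice matters.  The exact nearest neighbor is always a
legal choice and can give $\Omega(n)$ changes for one cut edge, while
our choice gives $O(\log^2n)$ for any fixed $s>2$.
\end{itemize}

\section{Open questions and discussions}

Our stretch requirement applies to every route.  It would be
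interesting to know whether congestion $O(\log n)$ is possible online
if only the total length of the routes must be $O(\sum_ir_i)$.  Our
proof gives no lower bound for this version, since it relies on each
query being unable to reach the previous phase.

An $s$-local predictor carries no information about distant labels
from one query to the next.  On a single comb, $O(\log n)$ bits of
such information suffice to remember the state of the binary search.
How does the mistake bound on general graphs fall as the number of
stored bits grows?

Finally, Theorem~\ref{thm:main} is a worst-case statement over graphs
and orders.  Theorem~\ref{thm:random} shows that random queries do not
help for fixed $s>2$.  At $s=2$, however, our $\Omega(\sqrt n)$ example
needs its tips to arrive in a specific order, and we have not
determined the optimal bound for random queries.

\end{document}
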